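# Adjoint Broyden a la Cramer: A Short Proof of the Reduction to GMRES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Griewank, Schlenkrich and Walther on the adjoint Broyden method for a nonsingular affine system in exact arithmetic. For arbitrary step multipliers the method generates the Arnoldi vectors up to sign and terminates at the solution. Its full steps, when defined, lead to the FOM iterates, and exact line-searches lead to the GMRES iterates. The proof rests on one application of Cramer's rule in the Krylov basis, which covers singular and nonsingular approximate Jacobians alike. It also determines the signs left open in the original algorithm: for positive initial scaling, alternating the sign of the step gives exactly the Arnoldi process, whereas a constant sign in general does not.

**Keywords:** quasi-Newton methods, adjoint Broyden update, adjugate, Arnoldi process, full orthogonalization method, generalized minimal residual

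## 1 Introduction and Motivation

The adjoint Broyden method [SGW10] solves nonlinear equations with an approximate Jacobian that is corrected using one transposed Jacobian-vector product per step. Griewank, Schlenkrich and Walther [GSW07, Theorem 5] showed that on nonsingular affine systems a version of it reduces to GMRES [SS86]. Related results connect Anderson acceleration with GMRES [WN11] and the Broyden class with conjugate gradients (see [BCD+26] for a recent account). A notable feature of the theorem in [GSW07] is that it tolerates stagnation of GMRES and singularity of the approximate Jacobians.

The only earlier proof known to us is the original one. It starts from heredity properties of the update and a factorized representation of the approximate Jacobian. The Sherman-Morrison-Woodbury formula then gives expressions for the inverse and the adjugate. These are combined with an induction on Krylov subspaces, with rank and null-vector properties of Hessenberg matrices, and with a separate calculation that eliminates the step multipliers.

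We replace this apparatus by one observation. Whatever the earlier multipliers were, the $k$-th step has the coefficient $\pm\iota^{n-k}\neq0$ on the newest Krylov vector $A^{k-1}b$, where $\iota$ is the initial scaling. Each assertion of the theorem then follows in a few lines.

We retain from [GSW07] the projective form (1) of the update and the orthogonality induction for the GMRES assertion, which is also the classical argument for conjugate residual methods [EES83]. Cramer's rule occurs in [GSW07] as well, where it is applied to the Hessenberg matrix in a discussion of signs. Here it is applied to the approximate Jacobian itself and carries the whole proof. Passing from FOM to GMRES by one-dimensional minimizations is known as minimal residual smoothing [Wei94, ZW94], and the link between FOM breakdown and GMRES stagnation is due to Brown [Bro91]. No result of these papers is assumed below.

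Section 2 specifies the methods to be compared. Section 3 computes the adjoint Broyden quantities in closed form. Section 4 deduces the theorem and shows by an example that its sign convention is needed.

## 2 Description of the Methods

Throughout we work in exact arithmetic with

$$F(x)=Ax-b,\qquad A\in\mathbb R^{n\times n},\qquad \det(A)\neq0,\qquad b\neq0,$$

and write $F_k\equiv F(x_k)$. As in [GSW07] the problem is normalized so that $x_0=0$ and the initial approximate Jacobian is $A_{-1}=\iota I$. Any real $\iota\ne0$ is allowed. Norms and orthogonality are Euclidean.

### The Rank-one Update

For a unit vector $v_k$ the adjoint Broyden update is $A_k=A_{k-1}-v_kv_k^\top(A_{k-1}-A)$, that is,

$$A_k-A=(I-v_kv_k^\top)(A_{k-1}-A).\tag{1}$$

For $k\ge1$ the vector $v_k$ is obtained by normalizing $\sigma_k=(A_{k-1}-A)s_k$, where $s_k$ is the step. This is the tangent option of [GSW07]. The secant option $A_{k-1}s_k-(F_k-F_{k-1})/\alpha_k$ gives the same vector, since $F_k-F_{k-1}=\alpha_kAs_k$.

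### Algorithmic Specification

Algorithm 3 of [GSW07] defines the step as $\mp\operatorname{adj}(A_{k-1})F_{k-1}$, where $\operatorname{adj}$ denotes the adjugate. To cover every choice we introduce arbitrary signs $\tau_0,\tau_1,\ldots\in\{+1,-1\}$.

**Algorithm 1 (Adjoint Broyden with tolerance zero)**

- **Initialize:** Put $x_0=0$, $A_{-1}=\iota I$ and $v_0=\tau_0\,b/\|b\|$. Form $A_0$ by (1) and let $k=1$.
- **Iterate:** Compute
$$s_k=-\tau_k\operatorname{adj}(A_{k-1})F_{k-1},\qquad \delta_k=\tau_k\det(A_{k-1}),\qquad \sigma_k=(A_{k-1}-A)s_k .$$
- **Terminate:** If $\sigma_k=0$, return $x_k=x_{k-1}+s_k/\delta_k$.
- **Update:** Otherwise choose any $\alpha_k\in\mathbb R$ and put $x_k=x_{k-1}+\alpha_ks_k$ and $v_k=\sigma_k/\|\sigma_k\|$. Form $A_k$ by (1), increase $k$ and repeat **Iterate**.

For $\tau_k=1$ we have $\delta_k=\det(A_{k-1})$, as in the theorem of [GSW07]. The quotient $s_k/\delta_k$ does not depend on $\tau_k$. Since $A_{k-1}s_k=-\delta_kF_{k-1}$, every iteration satisfies

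$$As_k=-\delta_kF_{k-1}-\sigma_k.\tag{2}$$

The *full* multiplier is $\alpha_k=1/\delta_k$. The *exact* multiplier $\alpha_k^*=-F_{k-1}^\top As_k/\|As_k\|^2$ is the one that makes $F_k\perp As_k$.

The compact storage implementation in [GSW07] uses $V_k=[v_0,\dots,v_k]$ and $H_k=V_k^\top AV_k-\iota R_k$, where $R_k$ is the strictly upper triangular part of $V_k^\top V_k$. We need these matrices only to state the result.

### Arnoldi, FOM and GMRES

Let $K_0=\{0\}$ and $K_k=\operatorname{span}\{b,Ab,\dots,A^{k-1}b\}$, and let $Q_k$ be the orthogonal projector onto $K_k^\perp$. Let $m$ be the first index with $A^mb\in K_m$. Then $1\le m\le n$, and $\dim K_k=k$ for $k\le m$. We recall the three standard definitions [Saa03, Chapter 6].

The *Arnoldi process* starts with $q_0=b/\|b\|$ and obtains $q_k$ by normalizing $Q_kAq_{k-1}$, until this vector vanishes. Inductively, $q_{k-1}$ is a positive multiple of $A^{k-1}b$ modulo $K_{k-1}$. Hence the process stops at $k=m$, and

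$$q_k=\frac{Q_kA^kb}{\|Q_kA^kb\|},\qquad Q_{k+1}=(I-q_kq_k^\top)Q_k\qquad\text{for }0\le k<m.\tag{3}$$

Its Hessenberg matrix has the entries $q_i^\top Aq_j$.

The $k$-th iterate of the *full orthogonalization method* (FOM) is the point $y\in K_k$ with $F(y)\perp K_k$. It is defined when this condition has a unique solution, that is, when $(I-Q_k)A$ is injective on $K_k$.

The $k$-th *GMRES* iterate minimizes $\|F\|$ over $K_k$. By the normal equations it is the unique $y\in K_k$ with $F(y)\perp AK_k$.

## 3 Closed Form via Cramer's Rule

**Lemma 2 (Closed Form)**
*For any multipliers and signs, Algorithm 1 reaches each iteration $k=1,\dots,m$, and there*

**(a)** $\;A_{k-1}-A=Q_k(\iota I-A)\;$ *and* $\;x_{k-1}\in K_{k-1}$,

**(b)** $\;s_k\in\tau_k\,\iota^{n-k}(-A)^{k-1}b+K_{k-1}$,

**(c)** $\;\sigma_k=\tau_k\,\iota^{n-k}\,Q_k(-A)^kb$.

**Proof:** For $k=1$, assertion (a) follows from (1) and $x_0=0$. Suppose that (a) holds for some $k\le m$. Then $A_{k-1}$ agrees with $A$ on $K_{k-1}$, because $(\iota I-A)K_{k-1}\subset K_k$. Moreover, $A_{k-1}-\iota I=(I-Q_k)(A-\iota I)$ has its range in $K_k$. Finally, $-F_{k-1}\in b+AK_{k-1}$.

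Extend $b,Ab,\dots,A^{k-1}b$ to a basis of $\mathbb R^n$. By these three facts, $A_{k-1}$ and $-F_{k-1}$ are represented in that basis by

$$B=\begin{bmatrix}0&*&*\\ I_{k-1}&*&*\\ 0&0&\iota I_{n-k}\end{bmatrix}\qquad\text{and}\qquad f=\begin{bmatrix}1\\ *\\ 0\end{bmatrix}.$$

The row blocks have sizes $1,\,k-1,\,n-k$, and the column blocks of $B$ have sizes $k-1,\,1,\,n-k$.

The adjugate commutes with a change of basis, so $\tau_ks_k$ has the coordinate vector $\operatorname{adj}(B)f$. By Cramer's rule its $j$-th entry is the determinant of $B$ with column $j$ replaced by $f$. This form of the rule is just cofactor expansion and also holds for singular $B$. For $j>k$ the replacement makes row $j$ zero, so the entry vanishes. For $j=k$ we move $f$ to the front by $k-1$ column exchanges and obtain

$$(-1)^{k-1}\det\begin{bmatrix}1&0&*\\ *&I_{k-1}&*\\ 0&0&\iota I_{n-k}\end{bmatrix}=(-1)^{k-1}\iota^{n-k}.$$

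This proves (b).

By (a) we have $\sigma_k=Q_k(\iota s_k-As_k)$. Inserting (b) gives (c), since $Q_k$ annihilates $s_k$ and $AK_{k-1}$.

If $k<m$, then (c) and (3) show that $\sigma_k\ne0$ and $v_k=\pm q_k$. The algorithm therefore continues, and (1) and (3) give $A_k-A=Q_{k+1}(\iota I-A)$. Since also $x_k=x_{k-1}+\alpha_ks_k\in K_k$, assertion (a) holds for $k+1$. □

## 4 Reduction to GMRES/FOM

We can now prove Theorem 5 of [GSW07], with the signs in its first assertion made explicit.

**Theorem 3** *Let Algorithm 1 be applied in exact arithmetic to $F(x)=Ax-b$, with $\det(A)\neq0$, $b\ne0$ and $\iota\neq0$. Then:*

**(i)** *The first index $\hat k$ with $\sigma_{\hat k}=0$ is $\hat k=m\le n$. Irrespective of the multipliers $\alpha_k$,*

$$v_0=\tau_0\,q_0,\qquad v_k=(-1)^k\tau_k\operatorname{sign}(\iota)^{n-k}\,q_k\quad\text{for }1\le k<\hat k.$$

*Thus the $v_k$ and the entries of $H_k=V_k^\top AV_k$ are those of the Arnoldi process up to sign. If $\iota>0$ and the $\tau_k$ alternate, the iteration performs exactly the Arnoldi process started at $v_0$.*

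**(ii)** *The final step is well defined and necessary, in that $\delta_{\hat k}\ne0$ and $F_{\hat k-1}\neq0\neq s_{\hat k}$. It yields $x_{\hat k-1}+s_{\hat k}/\delta_{\hat k}=A^{-1}b$.*

**(iii)** *For $1\le k\le\hat k$, the $k$-th FOM iterate is defined if and only if $\delta_k\neq0$. In that case it equals $x_{k-1}+s_k/\delta_k$, whatever the earlier multipliers were.*

**(iv)** *The exact multipliers $\alpha_k^*$ are always defined. If they are used throughout, then $x_k$ is the $k$-th GMRES iterate for every $k\le\hat k$.*

**Proof:** By Lemma 2 (b) and (c) we have, for $1\le k\le m$,

$$s_k\neq0,\qquad K_k=K_{k-1}+\mathbb R s_k,\qquad \sigma_k\perp K_k.\tag{4}$$

*(i)* Lemma 2 (c) shows that $\sigma_k$ first vanishes at $k=m$, and comparison with (3) gives the formula for $v_k$. In particular the $v_k$ are orthonormal, so $R_k=0$. If $\iota>0$ and $\tau_k=(-1)^k\tau_0$, then $v_k=\tau_0q_k$ for all $k<\hat k$. These are the Arnoldi vectors started at $v_0$.

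*(ii)* For $k=\hat k$, identity (2) reads $As_k=-\delta_kF_{k-1}$. The left side is nonzero by (4) and $\det(A)\neq0$. Hence $\delta_k\ne0$ and $F_{k-1}\neq0$, and $F(x_{k-1}+s_k/\delta_k)=F_{k-1}+As_k/\delta_k=0$.

*(iii)* By Lemma 2 (a), the maps $(I-Q_k)A$ and $A_{k-1}$ agree on $K_k$. If $\delta_k=0$, they annihilate the nonzero vector $s_k\in K_k$, so the FOM iterate is undefined. If $\delta_k\neq0$, they are injective on $K_k$. The point $y=x_{k-1}+s_k/\delta_k$ then lies in $K_k$, and (2) and (4) give $F(y)=-\sigma_k/\delta_k\perp K_k$.

*(iv)* The multiplier $\alpha_k^*$ exists because $As_k\neq0$. As $x_k\in K_k$, it suffices to show $F_k\perp AK_k$. This is trivial for $k=0$, and for $k=\hat k$ it follows from (ii). Let $1\le k<\hat k$ and assume $F_{k-1}\perp AK_{k-1}$. By (2),

$$F_k=F_{k-1}+\alpha_k^*As_k=(1-\alpha_k^*\delta_k)F_{k-1}-\alpha_k^*\sigma_k .$$

Both terms are orthogonal to $AK_{k-1}$, the second because $\sigma_k\perp K_k\supset AK_{k-1}$. The line-search gives $F_k\perp As_k$ as well. By (4), $AK_{k-1}$ and $As_k$ together span $AK_k$. □

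In [GSW07], exact agreement with the Arnoldi process is asserted for $\iota>0$ without saying how the sign $\mp$ is chosen. By (i) the assertion holds when this sign alternates. It is false for a constant sign, as the following example shows. Let

$$A=\begin{bmatrix}1&0&0\\1&1&0\\0&1&1\end{bmatrix},\qquad b=e_1,\qquad \iota=\sqrt2,$$

where $\iota$ is the scaling prescribed in [GSW07]. With $\tau_1=\tau_2=1$ and $\alpha_1=0$ we find

$$s_1=2e_1,\qquad \sigma_1=-2e_2,\qquad s_2=\sqrt2\,(e_1-e_2),\qquad\sigma_2=\sqrt2\,e_3 .$$

Thus $v_2^\top Av_1=-1$, whereas the subdiagonal entries in the Arnoldi process are positive. Choosing $\tau_1=\tau_2=-1$ gives the same value. The alternation comes from the cofactor sign $(-1)^{k-1}$ in Lemma 2, and it has no effect on assertions (ii) to (iv).

## 5 Conclusion and Outlook

On a nonsingular affine system, the $k$-th adjugate step has a nonzero leading Krylov coefficient that depends neither on the multipliers nor on the invertibility of $A_{k-1}$. This fact and the identity (2) account for the Arnoldi, FOM, GMRES and termination properties of the adjoint Broyden method. The argument concerns the method with full memory in exact arithmetic. It does not address the limited memory variant or the round-off questions raised in [GSW07].
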